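# The minimax uniform rate for conditional distributions given a functional index: bounded curves and arbitrary bounded index sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be a real response and $X$ a Hilbertian covariate. We estimate the conditional distribution function of $Y$ given $\langle X,\theta\rangle$, and the successive derivatives of the conditional density, simultaneously for all $\theta$ in a set $\Theta$. The data are i.i.d., the curves are bounded apart from one coordinate, the projections have small ball probabilities of the order of the radius, and the targets are Hölder with exponents at most one. For every bounded set $\Theta$ of normalized indices, compact or not, we prove a uniform almost complete rate for the kernel estimator, with no entropy condition. If the set of evaluation points contains a segment in the normalizing direction, no estimator improves the optimized rate by more than a constant factor over this class of laws. Up to logarithms, the rate is determined by the fat-shattering function of $\Theta$. We compute its exact order for Sobolev, monotone and sparse indices, and deduce upper bounds for conditional modes and quantiles.

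*Keywords:* Functional index, conditional cumulative distribution, derivatives of conditional density, kernel estimator, minimax rate, Rademacher average.

*MSC:* 62G05, 62G07, 62G20, 62C20.

## 1 Introduction

Single-index methods replace a curve by one of its projections, so that smoothing takes place in dimension one. They were brought to functional regression by Ferraty *et al.* [11]. Aït Saidi *et al.* [1] selected the index by cross-validation, Chen *et al.* [6] obtained polynomial prediction rates, and Novo *et al.* [18] proved bounds that are uniform in the smoothing parameter and the direction. Since the index is chosen from the data, one needs error bounds that hold for all candidate indices at once.

For the conditional density, such a bound is due to Attaoui *et al.* [4], following the entropy method of Ferraty *et al.* [10]. Mahiddine *et al.* [16, Theorems 4.3 and 4.4] treated the conditional distribution function and all derivatives of the density. For the $j$-th derivative, with bandwidths $h$ and $g$, their rate is

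$$h^{b_1}+g^{b_2}+\sqrt{\frac{\log d_n^{S}+\log d_n^{\Theta}}{n\,g^{2j+1}\phi(h)}}.\tag{1.1}$$

Here $\phi$ is the small ball function, and $d_n^S,d_n^\Theta$ are covering numbers, at radius $O(\log n/n)$, of the set of curves and the set of indices. Similar results were later obtained for censored data [12]. For one fixed index, optimal uniform rates are classical in the line of Stone [19]. For uniform estimation of means, without smoothing, the role of the class is well understood [2, 3], and the empirical mean is known to be minimax in certain settings [7]. We know of no earlier result that identifies the best possible rate in the problem of [16] for a general index set.

Our goal is to identify that rate for every bounded set of normalized indices, when the curves are bounded and $\phi(h)=h$. We replace the entropy term of (1.1) by a deterministic complexity, built from Rademacher averages normalized by the largest number of points in a slab. The resulting bound is never worse than (1.1). It is better by a power of $n$ for Sobolev indices, and it applies to sets, such as the monotone indices, for which the entropy conditions of [16] fail. The main point is that this bound is also a lower bound for all estimators, with constants that do not depend on the shape of $\Theta$.

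Section 2 gives the notation and conditions. Section 3 establishes the almost complete convergence and evaluates the complexity. Section 4 proves optimality, and Section 5 contains applications. The lemmas are proved in the Appendix.

## 2 General notations and conditions

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable real Hilbert space. Fix a unit vector $e_0$ and a number $B\ge1$. Let

$$\Theta\subset\{\theta:\ \langle\theta,e_0\rangle=1,\ \|\theta\|\le B\},\qquad \mathcal Z\subset\{z:\ \langle z,e_0\rangle=0,\ \|z\|\le B\},$$

where $\Theta$ is any nonempty set and $\mathcal Z$ is any Borel set containing $0$. The equation $\langle\theta,e_0\rangle=1$ is the usual identifiability constraint [11]. The set $\mathcal Z$ describes the possible curves.

Let $S_{\mathbb R}\subset\mathbb R$ be nonempty and compact. Let $S\subset\mathcal H$ satisfy $|\langle x,\theta\rangle|\le1$ on $S\times\Theta$; any bounded set does so after a change of scale.

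We write $F_\theta(y|u)$ for the conditional distribution function of $Y$ given $\langle X,\theta\rangle=u$, and $f^{(j)}_\theta(y|u)$ for the $j$-th derivative in $y$ of the conditional density. To treat them together, we put $f^{(-1)}=F$, fix an integer $j\ge-1$, and set $j_+=\max(j,0)$. The estimator of [16] is

$$\widehat f^{(j)}_\theta(y|u)=\frac{g^{-j-1}\sum_{i}K_i\,H^{(j+1)}\big((y-Y_i)/g\big)}{\sum_iK_i},\qquad K_i=K\Big(\frac{u-\langle X_i,\theta\rangle}{h}\Big),$$

with $h,g\in(0,1]$ and $0/0=0$. Errors are measured by

$$\|T\|_\infty=\sup_{\theta\in\Theta}\ \sup_{x\in S}\ \sup_{y\in S_{\mathbb R}}\big|T_\theta(y\,|\,\langle x,\theta\rangle)\big|.$$

Fix $M\ge4$, $L>0$ and $b_1,b_2\in(0,1]$. Let $\mathcal P_j$ be the class of laws of $(X,Y)$ that satisfy the following for every $\theta\in\Theta$, for some version of the conditional law.

**(H1)** $X\in\mathbb Re_0+\mathcal Z$ almost surely, and for $0<t\le1$,
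$$\mathbb P(|\langle X,\theta\rangle-u|\le t)\le Mt\quad(u\in\mathbb R),\qquad \mathbb P(|\langle X-x,\theta\rangle|\le t)\ge t/M\quad(x\in S).$$

**(H2)** If $j\ge0$, then for all $u$ the density $f_\theta(\cdot|u)$ exists, is of class $C^j$, and is bounded by $M$.

**(H3)** If $u=\langle x,\theta\rangle$ with $x\in S$, and $y\in S_{\mathbb R}$, $|u'-u|\le1$, $|y'-y|\le1$, then
$$|f^{(j)}_\theta(y'|u')-f^{(j)}_\theta(y|u)|\le L\big(|u'-u|^{b_1}+|y'-y|^{b_2}\big).$$

We also use a condition on the kernels and, for the lower bound only, a condition on $S$.

**(H4)** $K$ is nonnegative and Lipschitz with $K(0)>0$, and $H$ is a distribution function of class $C^{j+2}$. Both $K$ and $H'$ vanish outside $[-1,1]$.

**(H5)** $S$ contains $\{ue_0:|u|\le s\}$ for some $s>0$.

The positive constants $c,C$ may change from line to line. They depend only on $B,M,L,b_1,b_2,j,K,H,s$ and $S_{\mathbb R}$, and not on $\Theta$ or $\mathcal Z$. Constants implied by $O(\cdot)$ and $\asymp$ may depend on these sets. We write $Z_n=O_{a.co.}(v_n)$ if $\sum_n\mathbb P(|Z_n|>av_n)<\infty$ for some $a$. Outer probability is understood where needed.

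**Comments on the assumptions.** Condition (H3) is the Hölder condition (A2) or (A5) of [16], imposed on a neighbourhood. Condition (H1) corresponds to their (A1) with $\phi(h)=h$. Under (H5) no other order of $\phi$ is possible, as one sees by packing and covering $[-s,s]$ with intervals of length $2h$. Compared with [16], we add the normalization of the indices, the boundedness of $\mathcal Z$, the upper bounds in (H1) and (H2) for all $u$, and the compact support of $H'$. We remove all covering conditions on $S$ and $\Theta$. As in the hypotheses of [16], $Y$ is not required to depend on $X$ through one index only.

**The complexity.** Let $\psi(t)=\cos^2(\pi t/2)\mathbf 1_{\{|t|\le1\}}$, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. For a finite family $\mathbf x=(x_i)$ in $\mathcal H$, repetitions allowed, put $\psi_i(\theta,u)=\psi((u-\langle x_i,\theta\rangle)/h)$ and

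$$R_h(\mathbf x)=\mathbb E\sup_{\theta\in\Theta,\,u\in\mathbb R}\Big|\sum_i\sigma_i\psi_i(\theta,u)\Big|,\qquad V_h(\mathbf x)=\sup_{\theta\in\Theta,\,u\in\mathbb R}\sum_i\psi_i(\theta,u).$$

Since $\sum_{l\in\mathbb Z}\psi(t-l)=1$, we have

$$\#\{i:\ |u-\langle x_i,\theta\rangle|\le h\}\le3V_h(\mathbf x)\qquad(\theta\in\Theta,\ u\in\mathbb R).\tag{2.2}$$

Let $\mathcal X_0=\{ve_0+z:\ |v|\le B^2+2,\ z\in\mathcal Z\}$. For real $N>0$, define

$$\rho(N,h)=\sup\Big\{\frac{R_h(\mathbf x)}{\max(Nh,V_h(\mathbf x))}:\ \mathbf x\text{ has at most }N\text{ points, all in }\mathcal X_0\Big\}\in[0,1].$$

In the statistical statements, $N=n$ if $j=-1$ and $N=ng$ if $j\ge0$. We always write $m=Nh$, and we set

$$\delta_n=\rho(N,h)+\sqrt{\frac{\log n}{m}},\qquad \mathcal E_n(h,g)=h^{b_1}+g^{b_2}+g^{-j_+}\delta_n,\qquad \varepsilon_n=\inf_{0<h,g\le1}\mathcal E_n(h,g).$$

## 3 Uniform almost complete convergence

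### 3.1 Conditional distribution and successive derivatives of the density

**Theorem 3.1.** *Assume (H4). If $n\ge2$ and $\delta_n\le c$, then for every law in $\mathcal P_j$,*
$$\mathbb P\Big(\|\widehat f^{(j)}-f^{(j)}\|_\infty>C\,\mathcal E_n(h,g)\Big)\le Cn^{-3}.$$
*In particular, $\|\widehat f^{(j)}-f^{(j)}\|_\infty=O_{a.co.}(\mathcal E_n(h,g))$ along any bandwidth sequence with $\delta_n\to0$.*

*Proof.* Put
$$\widehat D=\frac1{nh}\sum_iK_i,\qquad \widehat A=\frac1{nhg^{j+1}}\sum_iK_iH^{(j+1)}\Big(\frac{y-Y_i}g\Big).$$
Where $\widehat D>0$, we have

$$\widehat f^{(j)}-f^{(j)}=\frac{(\widehat A-\mathbb E\widehat A)+(\mathbb E\widehat A-f^{(j)}\mathbb E\widehat D)+f^{(j)}(\mathbb E\widehat D-\widehat D)}{\widehat D}.\tag{3.3}$$

We use three lemmas. The first compares any Lipschitz kernel with $\psi$, and is needed to prove the second.

**Lemma 3.1.** *Let $\kappa$ be Lipschitz and vanish outside $[-1,1]$. There is $C_\kappa$, depending only on $\kappa$, such that for every finite family $\mathbf x$,*
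$$\mathbb E\sup_{\theta\in\Theta,\,u\in\mathbb R}\Big|\sum_i\sigma_i\,\kappa\Big(\frac{u-\langle x_i,\theta\rangle}h\Big)\Big|\le C_\kappa R_h(\mathbf x).$$

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, with probability at least $1-Cn^{-3}$,*
$$\|\widehat D-\mathbb E\widehat D\|_\infty\le C\delta_n,\qquad\|\widehat A-\mathbb E\widehat A\|_\infty\le Cg^{-j_+}\delta_n.$$

**Lemma 3.3.** *Under (H1)–(H4), uniformly on $\Theta\times S\times S_{\mathbb R}$,*
$$\mathbb E\widehat D\ge c,\qquad|f^{(j)}|\le C,\qquad|\mathbb E\widehat A-f^{(j)}\mathbb E\widehat D|\le L(h^{b_1}+g^{b_2})\,\mathbb E\widehat D.$$

If $\delta_n$ is small enough, then $\widehat D\ge\mathbb E\widehat D/2\ge c$ on the event of Lemma 3.2. Inserting these bounds in (3.3) proves the theorem. □

### 3.2 Evaluation of the complexity

Following Kearns and Schapire [13], call $z_1,\dots,z_k\in\mathcal Z$ *$t$-shattered* if there are levels $\lambda_i$ such that, for each $\eta\in\{-1,1\}^k$, some $\theta\in\Theta$ satisfies $\eta_i(\langle z_i,\theta\rangle-\lambda_i)\ge t$ for all $i$. Let $\operatorname{fat}(t)$ be the largest such $k$. Averaging over $\eta$ gives $kt\le B\,\mathbb E\|\sum\sigma_iz_i\|\le B^2\sqrt k$, so

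$$\operatorname{fat}(t)\le B^4/t^2.\tag{3.4}$$

Let $\mathcal N(r)\le\infty$ be the least number of balls of radius $r$ that cover $\Theta$, and put

$$\omega(N,h)=\sup_{0<t\le h}\frac th\sqrt{\frac{\min(1+\operatorname{fat}(t),m)}{m}},\qquad\Lambda(t)=\inf_{r>0}\Big\{\log\mathcal N(r)+\frac{r^2}{t^2}\Big\}.$$

**Theorem 3.2.** *Let $0<h\le1$ and $m=Nh\ge1$.*

*(i) We have $c\,\omega(N,h)\le\rho(N,h)\le C\,\omega(N,h)\log^2(2N)$.*

*(ii) For every integer $k_0\ge0$,*
$$\rho(N,h)\le C2^{-k_0}+\frac C{\sqrt m}\Big(\sqrt{\log(2/h)}+\sum_{k=0}^{k_0}2^{-k}\sqrt{\Lambda(2^{-k}h)}\Big).$$

*(iii) If $h\le1/4$, then $\rho(N,h)\ge c\min\big(1,\sqrt{\log(1/h)/m}\big)$.*

*Proof.* Fix a family of at most $N$ points $x_i=v_ie_0+z_i$ of $\mathcal X_0$. Put $m_*=\max(m,V_h(\mathbf x))$, and let $\mathcal V$ be the set of vectors $(\psi_i(\theta,u))_i$ with $\theta\in\Theta$ and $u\in\mathbb R$. Call $\ell_k\ge1$ *admissible* if $\mathcal V$ can be split into at most $\exp(\ell_k)$ sets of Euclidean diameter at most $C2^{-k}\sqrt{m_*}$.

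**Lemma 3.4.** *If $\ell_0,\dots,\ell_{k_0}$ are admissible, then*
$$R_h(\mathbf x)/m_*\le C2^{-k_0}+Cm^{-1/2}\sum_{k\le k_0}2^{-k}\sqrt{\ell_k}.$$

**Lemma 3.5.** *Let $t=2^{-k}h$. Each of the following values of $\ell_k$ is admissible:*

*(a) $\log\mathcal M+C\log(2/t)$, if the vectors $(\langle z_i,\theta\rangle)_i$, $\theta\in\Theta$, are covered by $\mathcal M$ balls of radius $t$ in the maximum norm;*

*(b) $C(1+\operatorname{fat}(c_1t))\log^2(2N/t)$, where $c_1\in(0,1]$ is an absolute constant;*

*(c) $\Lambda(t)+C\log(2/t)$.*

**Lemma 3.6.** *The lower bounds in (i) and (iii) hold.*

Part (ii) follows from Lemmas 3.4 and 3.5(c). It remains to prove the upper bound in (i), which is trivial if $\omega\ge c_1$.

Otherwise, let $k_0$ be the largest integer with $c_12^{-k_0}>\omega$. For $k\le k_0$, the definition of $\omega$ at $t=c_12^{-k}h$ forces $1+\operatorname{fat}(t)<m$, and hence
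$$2^{-k}\sqrt{(1+\operatorname{fat}(c_12^{-k}h))/m}\le\omega/c_1.$$
Since $\omega\ge m^{-1/2}$, we have $2^{k_0}\le\sqrt N$. Also $1/h\le N$. By Lemma 3.5(b), the sum in Lemma 3.4 therefore has at most $C\log(2N)$ terms, each contributing at most $C\omega\log(2N)$. Finally, $2^{-k_0}\le2\omega/c_1$. □

**Corollary 3.1.** *If $\Theta$ is covered by $d_n^\Theta$ balls of radius $O(\log n/n)$ and $m\ge\log n$, then*
$$\delta_n=O\Big(\sqrt{(\log d_n^\Theta+\log n)/m}\Big).$$

*Proof.* In Theorem 3.2(ii), take the largest $k_0$ with $2^{-k_0}h\ge\log n/n$. Then $\Lambda(2^{-k}h)\le\log d_n^\Theta+O(1)$ for $k\le k_0$, and $2^{-k_0}\le2\log n/m\le2\sqrt{\log n/m}$. □

The summability conditions of [16] imply $\log n=O(\log d_n^S+\log d_n^\Theta)$. In our setting, Theorem 3.1 therefore contains Theorems 4.3 and 4.4 of [16].

## 4 Optimality of the rate

We now state the main result. Put
$$\gamma=2+\frac1{b_1}\quad\text{if }j=-1,\qquad\gamma=2+\frac1{b_1}+\frac{2j+1}{b_2}\quad\text{if }j\ge0.$$

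**Theorem 4.3.** *Assume (H4) and (H5). For all sets $\Theta,\mathcal Z$ as in Section 2 and all $n\ge C$, the minimax rate over $\mathcal P_j$ is $\varepsilon_n$. More precisely, if $\mathcal E_n(h,g)\le2\varepsilon_n$, then*
$$\sup_{\mathcal P_j}\mathbb P\big(\|\widehat f^{(j)}-f^{(j)}\|_\infty>C\varepsilon_n\big)\le Cn^{-3},\tag{4.5}$$
*while every estimator $T_n$ satisfies*
$$\sup_{\mathcal P_j}\mathbb P\big(\|T_n-f^{(j)}\|_\infty\ge c\,\varepsilon_n\big)\ge c.\tag{4.6}$$

The lower bound uses a classical idea from pattern recognition: random labels cannot be guessed at points that the sample misses [8, Chapter 14]. Here the random law must also satisfy the small ball and Hölder conditions in every direction of $\Theta$. We achieve this by spreading an extremal family along $e_0$, which smooths all projections at once.

*Proof.* **The upper bound.** If $h^{b_1}\le\varepsilon$ and $g^{b_2}\le\varepsilon$, then

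$$g^{-2j_+}/m\ge\varepsilon^{2-\gamma}/n,\quad\text{with equality when }h^{b_1}=g^{b_2}=\varepsilon.\tag{4.7}$$

Taking $\varepsilon=\mathcal E_n(h,g)$ gives $\mathcal E_n(h,g)^\gamma\ge\log n/n$. On the other hand, (3.4) and Theorem 3.2(i) give $\rho(N,h)\le C\log^2(2N)/(h\sqrt m)$, which we use at $h=g=n^{-1/(4j_++8)}$. Thus, for $n\ge C$,

$$(\log n/n)^{1/\gamma}\le\varepsilon_n\le n^{-c}.\tag{4.8}$$

Since $\delta_n\le\mathcal E_n(h,g)$, Theorem 3.1 yields (4.5).

**Choice of scales.** Now put $\varepsilon=\varepsilon_n/4$, $h=\varepsilon^{1/b_1}$ and $g=\varepsilon^{1/b_2}$. The inequality $\mathcal E_n(h,g)\ge4\varepsilon$ gives $g^{-j_+}\delta_n\ge2\varepsilon$. By (4.7) and (4.8), for $n\ge C$,
$$\log n/m\le4^\gamma\varepsilon^2\le1,\qquad\log(1/h)\ge c\log n.$$
Theorem 3.2(iii) then shows that $\rho(N,h)\ge c\delta_n$, so

$$g^{-j_+}\rho(N,h)\ge c\,\varepsilon.\tag{4.9}$$

If $j=-1$, we reset $g=1$, which changes neither $N$ nor (4.9). In all cases we now have $N=ng$, $g^{-j}=g^{-j_+}$ and $h^{b_1}=\varepsilon\le g^{b_2}$.

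**The design.** Choose $x_1,\dots,x_\nu\in\mathcal X_0$, with $\nu\le N$, such that $R/m_*\ge\rho(N,h)/2$, where $R=R_h(\mathbf x)$ and $m_*=\max(m,V_h(\mathbf x))$. Put
$$W_\sigma(\theta,u)=\sum_i\sigma_i\psi_i(\theta,u).$$
This sum vanishes for $|u|>2B^2+3$, and the remaining range is covered by $C$ intervals of length $2s$. On one of them the expected supremum of $|W_\sigma|$ is at least $cR$. Translating all the $x_i$ by the same multiple of $e_0$ keeps them in $\mathbb Re_0+\mathcal Z$ and changes neither $R$ nor $m_*$. We may therefore assume that

$$\mathbb E\sup_{\theta\in\Theta,\,|u|\le s}|W_\sigma(\theta,u)|\ge cR.\tag{4.10}$$

Draw a label $\iota$ that takes each value $1,\dots,\nu$ with probability $h/(4m_*)$, and the value $0$ with the remaining probability $w_0\ge3/4$. If $\iota=0$, let $X=Ue_0$ with $U$ uniform on $[-3,3]$. If $\iota=i\ge1$, let $X=x_i+hU'e_0$, where $U'$ has density $\psi$. Because $\langle e_0,\theta\rangle=1$, the projection $\langle X,\theta\rangle$ has density

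$$p_\theta(u)=\frac{w_0}6\mathbf 1_{\{|u|\le3\}}+\frac1{4m_*}\sum_i\psi_i(\theta,u).\tag{4.11}$$

In particular, $p_\theta\le1/2$ everywhere and $p_\theta\ge1/8$ on $[-3,3]$.

**The response.** Fix $y_0\in S_{\mathbb R}$. Let $f_0$ be a normal density centred at $y_0$, with variance so large that $f_0\le1$ and $|f_0^{(j+1)}|\le L/2$. Fix a $C^\infty$ function $\chi$ that vanishes outside $[-1,1]$ and satisfies $|\chi|\le1$, $\int\chi=0$ and $\chi^{(j)}(0)\ne0$. A superscript $(-1)$ denotes the primitive that vanishes at $-\infty$.

Put $\sigma_0=0$. Given $(\iota,X)$, let $Y$ have density
$$f_0(y)+a\,\sigma_\iota\,\chi\Big(\frac{y-y_0}g\Big),\qquad a=\frac{a_0\,\varepsilon\,g^{j}m_*}{R}.$$
By (4.9), $a\le Ca_0$. For a small enough constant $a_0>0$, this is therefore a probability density bounded by $2$. Let $P_\sigma$ be the resulting law of $(X,Y)$. Its target is

$$f^{(j)}_{\sigma,\theta}(y|u)=f_0^{(j)}(y)+a\,g^{-j}\chi^{(j)}\Big(\frac{y-y_0}g\Big)Q_\sigma(\theta,u),\qquad Q_\sigma=\frac{W_\sigma}{4m_*p_\theta},\tag{4.12}$$

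and $|Q_\sigma|\le1$. Draw $\sigma$ uniformly, and then draw the sample from $P_\sigma$.

**Lemma 4.7.** *The probability that $P_\sigma\notin\mathcal P_j$ is at most $Ca_0$.*

**Lemma 4.8.** *There is a constant $c_2>0$, independent of $a_0$, such that every estimator satisfies*
$$\mathbb P\big(\|T_n-f^{(j)}_\sigma\|_\infty\ge c_2a_0\varepsilon\big)\ge c_2.$$

Choose $a_0$ with $Ca_0\le c_2/2$. With probability at least $c_2/2$, the event in Lemma 4.8 occurs and $P_\sigma\in\mathcal P_j$. Hence some $\sigma$ with $P_\sigma\in\mathcal P_j$ gives that event probability at least $c_2/2$. This proves (4.6). □

**Remark 4.1.** The theorem concerns the worst law in $\mathcal P_j$. It does not exclude faster rates for a particular design, or on the subclass where $Y$ depends on $X$ through a single index.

**Corollary 4.2.**

*(a) If $\log(1+\operatorname{fat}(t))/\log(1/t)\to q$ as $t\to0$, then $\varepsilon_n=n^{-1/(\gamma+q/b_1)+o(1)}$.*

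*(b) Let $p>0$ and $q=2p/(p+2)$. If $\log\mathcal N(r)=O(r^{-p})$ as $r\to0$ and $\liminf_{t\to0}t^q\operatorname{fat}(t)>0$, then $\varepsilon_n\asymp n^{-1/(\gamma+q/b_1)}$.*

*Proof.* For the upper bounds, take $h^{b_1}=g^{b_2}=\varepsilon=n^{-1/(\gamma+q/b_1)}$. By (4.7), $g^{-2j_+}h^{-q}/m=\varepsilon^2$, and in particular $m\ge1$.

In case (a), (3.4) gives $1+\operatorname{fat}(t)=O(t^{-\min(q+\eta,2)})$ for each $\eta>0$. Hence $\omega^2=O(h^{-q-\eta}/m)$, and Theorem 3.2(i) gives $\mathcal E_n\le\varepsilon n^{o(1)}$. In case (b), the choice $r=t^{2/(p+2)}$ gives $\Lambda(t)=O(t^{-q})$. Since $0<q<2$, Theorem 3.2(ii) with $k_0\to\infty$ gives $\delta_n^2=O(h^{-q}/m)$, so $\mathcal E_n=O(\varepsilon)$.

For the lower bounds, suppose that $t^{-q'}=O(1+\operatorname{fat}(t))$ with $q'\ge0$. Take $h,g$ with $\mathcal E:=\mathcal E_n(h,g)\le2\varepsilon_n$. By (4.8), $h\to0$, $m\to\infty$ and $\rho(N,h)\to0$. Theorem 3.2(i), with $t=h$ in the definition of $\omega$, gives $g^{-2j_+}h^{-q'}/m=O(\mathcal E^2)$. Using $h\le\mathcal E^{1/b_1}$ and (4.7), we get $1/n=O(\mathcal E^{\gamma+q'/b_1})$. Take $q'=q$ in (b), and $q'=\max(q-\eta,0)$ with $\eta>0$ arbitrary in (a). □

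## 5 Applications

### 5.1 Three sets of indices

Assume (H4) and (H5), so that $\varepsilon_n$ is the minimax rate over $\mathcal P_j$. Let $\mathcal Z$ be the unit ball of $e_0^\perp$, and let $(e_k)_{k\ge1}$ be an orthonormal sequence in $e_0^\perp$.

**Sobolev indices.** Let $\Theta=\{e_0+\sum t_ke_k:\sum k^{2\alpha}t_k^2\le1\}$ with $\alpha>0$. It is classical that $\log\mathcal N(r)\asymp r^{-1/\alpha}$ [14]. The choices $t_1,\dots,t_k=\pm k^{-\alpha-1/2}$ shatter $e_1,\dots,e_k$ at scale $k^{-\alpha-1/2}$. So Corollary 4.2(b) applies with $q=2/(2\alpha+1)$.

For the distribution function, with $b_1=1$ and $\alpha=2$, the minimax rate is $n^{-5/17}$. The bound of [16] gives at best $n^{-1/6}$ up to logarithms. For $\alpha\le1$, their condition $\log d_n^\Theta<nh/\log n$ fails whenever $h\to0$.

**Monotone indices.** Let $\mathcal H=L^2[0,1]$ and $e_0\equiv1$. Let $\Theta$ consist of the nondecreasing functions with values in $[0,2]$ and integral $1$. Then $\log\mathcal N(r)=O(1/r)$ [20, Theorem 2.7.5].

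For $i\le k$, put $z_i(v)=\sqrt{2k}\sin(2\pi kv)\mathbf 1_{[(i-1)/k,\,i/k]}(v)$. These are orthonormal elements of $\mathcal Z$. All the functions
$$v\mapsto2v+\frac1{\pi k\sqrt{2k}}\sum_{i\le k}\pm z_i(v)$$
belong to $\Theta$, so Corollary 4.2(b) applies with $q=2/3$. For the distribution function with $b_1=1$, the minimax rate is $n^{-3/11}$. The same functions and the Varshamov–Gilbert bound show that $\log\mathcal N(r)\asymp1/r$, so the entropy condition of [16] again fails.

**Sparse indices.** Let $\Theta=\{e_0+ve_k:|v|\le1,\ k\ge1\}$. Here $\mathcal N(r)=\infty$ for small $r$. However, given at most $N$ points $z_i\in\mathcal Z$, Bessel's inequality shows that at most $N/t^2$ values of $k$ satisfy $\max_i|\langle z_i,e_k\rangle|>t$. Discretizing $v$ for these $k$, we may take $\mathcal M=O(N/t^3)$ in Lemma 3.5(a). Lemma 3.4 then gives $\rho(N,h)^2=O(\log(2N)/m)$. By (4.7) and (4.8),
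$$\varepsilon_n\asymp(\log n/n)^{1/\gamma}.$$
This set of infinite entropy thus has the same rate as a single known index.

### 5.2 Conditional mode and conditional quantiles

For $u=\langle x,\theta\rangle$, let $\mu_\theta(x)\in S_{\mathbb R}$ be the conditional mode. Given a level $\alpha\in(0,1)$, let $t_\theta(x)\in S_{\mathbb R}$ solve $F_\theta(t_\theta(x)|u)=\alpha$. Let $\widehat\mu_\theta(x)$ maximize $\widehat f^{(0)}_\theta(\cdot|u)$ on $S_{\mathbb R}$, and let $\widehat t_\theta(x)$ minimize $|\widehat f^{(-1)}_\theta(\cdot|u)-\alpha|$ on $S_{\mathbb R}$.

**Corollary 5.3.** *Assume (H1)–(H4), let $\mathcal E_n(h,g)\le2\varepsilon_n$, and fix $\lambda,\beta>0$.*

*(a) If $j=0$ and $f_\theta(\mu_\theta(x)|u)-f_\theta(y|u)\ge\lambda|y-\mu_\theta(x)|^\beta$ on $\Theta\times S\times S_{\mathbb R}$, then*
$$\sup_{\theta\in\Theta}\sup_{x\in S}|\widehat\mu_\theta(x)-\mu_\theta(x)|=O_{a.co.}(\varepsilon_n^{1/\beta}).$$

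*(b) If $j=-1$ and $|F_\theta(y|u)-\alpha|\ge\lambda|y-t_\theta(x)|^\beta$ on $\Theta\times S\times S_{\mathbb R}$, then*
$$\sup_{\theta\in\Theta}\sup_{x\in S}|\widehat t_\theta(x)-t_\theta(x)|=O_{a.co.}(\varepsilon_n^{1/\beta}).$$

*Proof.* Evaluate the assumed inequality at the estimator. By the extremal property that defines the estimator, the left side is at most $2\|\widehat f^{(j)}-f^{(j)}\|_\infty$. Now apply (4.5), whose proof does not use (H5). □

These bounds hold in particular at any index selected from $\Theta$ with the same data. We do not claim that they are optimal for modes or quantiles.

## 6 Appendix

By separability and continuity (right continuity in $y$), the suprema of sums below may be taken over countable sets. We use the symmetrization, Lévy, Khintchine and Kahane inequalities [15], and the following three results.

**(T1) Vector contraction** (Maurer [17]). Let $\varphi_i$ be real valued and $\Phi_i$ be $\ell_2$-valued functions on a countable set, with $|\varphi_i(a)-\varphi_i(a')|\le\|\Phi_i(a)-\Phi_i(a')\|$. Then, with independent signs $\sigma_{il}$,
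$$\mathbb E\sup_a\sum_i\sigma_i\varphi_i(a)\le\sqrt2\,\mathbb E\sup_a\sum_{i,l}\sigma_{il}\Phi_i(a)_l.$$

**(T2) Talagrand's inequality** (in the form of Bousquet [5]). Let $Z$ be the supremum of $|\sum_iG(\zeta_i)|$ over a countable class of centred functions $G$ bounded by $b$. Suppose that the $\zeta_i$ are i.i.d. and each sum has variance at most $v$. Then $Z\le2\mathbb EZ+\sqrt{2vt}+2bt$ with probability at least $1-\exp(-t)$.

**(T3) Covering by shattering** (Alon *et al.* [2]). Consider a class of functions bounded by $B^2$, with fat-shattering function $\operatorname{fat}$. For $N\ge1$ and $0<t\le1$, its restriction to at most $N$ points is covered by $\exp\{C(1+\operatorname{fat}(c_1t))\log^2(2N/t)\}$ balls of radius $t$ in the maximum norm. Here $c_1\in(0,1]$ is absolute.

**Proof of Lemma 3.1.** Let $\tau(t')$ be the point of $[-1/4,1/4]$ nearest to $t'$. The function $\psi$ is even, is nonincreasing on $[0,\infty)$, and satisfies $\psi'\le-1$ on $[1/4,3/4]$. Hence

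$$\max_\pm\big|\psi(t\pm\tfrac12)-\psi(t'\pm\tfrac12)\big|\ge|t-\tau(t')|\qquad(|t|\le\tfrac14,\ t'\in\mathbb R),\tag{6.13}$$

using the sign $+$ if $t'>t$ and the sign $-$ otherwise.

Suppose first that $\kappa$ is $1$-Lipschitz and vanishes outside $[-1/4,1/4]$. Then $\kappa=\kappa\circ\tau$, so $|\kappa(t)-\kappa(t')|$ is at most the left side of (6.13) for all real $t,t'$. By (T1), the expected supremum without absolute values is at most $2\sqrt2R_h(\mathbf x)$. The sum is symmetric and vanishes for large $u$, so absolute values cost at most a factor $2$.

In general, write $\kappa(t)=\sum_{|l|\le4}\kappa(t)\psi(4t-l)$. Each term is Lipschitz and supported in an interval of length $1/2$. A translation of $u$ reduces it to the first case. □

**Proof of Lemma 3.2.** The use of symmetrization and (T2) for kernel estimators follows Einmahl and Mason [9]. Since $\delta_n\le c$, we may assume that $m\ge\max(1,\log n)$. A one-point family then shows that $m\rho\ge1$, where $\rho=\rho(N,h)$.

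Let $I\subset\{1,\dots,n\}$ and $J\subset\mathbb R$ be of one of two types:

1. $|I|\le N$ and $J=\mathbb R$;
2. $j\ge0$, $|I|=n$, and $J$ is an interval of length $3g$.

With $M_1=3M^2$, conditions (H1) and (H2) give, in both cases and for all $\theta,u$,

$$|I|\,\mathbb P(Y\in J)\le M_1N,\qquad|I|\,\mathbb P(|\langle X,\theta\rangle-u|\le h,\ Y\in J)\le M_1m.\tag{6.14}$$

Let $\mathbf X$ be the family of those $X_i$, $i\in I$, for which $Y_i\in J$ and $X_i\in\mathcal X_0$. Its size $\nu$ is binomial with mean at most $M_1N$. Put $k=\lceil4M_1\rceil$, so that $k\lfloor N\rfloor\ge2M_1N$. Split $\mathbf X$ into $k$ groups of at most $N$ points and a remainder. The definition of $\rho$ gives
$$R_h(\mathbf X)\le k\rho\,\big(m+V_h(\mathbf X)\big)+(\nu-k\lfloor N\rfloor)_+.$$
The last term has mean at most $\mathbb E\exp(\nu-2M_1N)\le1\le m\rho$. Conversely, symmetrization and (6.14) give
$$\mathbb EV_h(\mathbf X)\le M_1m+2\,\mathbb ER_h(\mathbf X).$$
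We may assume that $\rho\le1/(4k)$, and then these two inequalities yield

$$\mathbb ER_h(\mathbf X)\le Cm\rho.\tag{6.15}$$

Now put $G_i=K_i\mathbf 1_{\{Y_i\in J,\,Y_i\le y\}}$ and
$$Z_{I,J}=\sup_{\theta\in\Theta,\,|u|\le1,\,y\in\mathbb R}\Big|\sum_{i\in I}(G_i-\mathbb EG_i)\Big|.$$
If $X_i\notin\mathcal X_0$, then $|\langle X_i,\theta\rangle|>2$, so $K_i=0$ for $|u|\le1$.

Symmetrize, condition on the sample, and order the terms by $Y_i$. The supremum over $y$ is then bounded by a maximum of partial sums, which Lévy's inequality removes at the cost of a factor $2$. Lemma 3.1 and (6.15) give $\mathbb EZ_{I,J}\le Cm\rho$. By (6.14), we may apply (T2) with $v=Cm$ and $t=4\log n$. Thus

$$\mathbb P(Z_{I,J}>Cm\delta_n)\le n^{-4}.\tag{6.16}$$

For $\widehat D$, split $\{1,\dots,n\}$ into at most $3n/N\le3n$ sets of size at most $N$. Apply (6.16) to each with $J=\mathbb R$, and let $y\to\infty$. The total deviation is at most $(3n/N)\,Cm\delta_n/(nh)=C\delta_n$.

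For $\widehat A$, use
$$H^{(j+1)}\Big(\frac{y-Y_i}g\Big)=\int H^{(j+2)}(t)\,\mathbf 1_{\{Y_i\le y-gt\}}\,dt.$$
If $j=-1$, then $N=n$, and (6.16) with the whole sample and $J=\mathbb R$ gives the claim.

If $j\ge0$, choose at most $C/g\le Cn$ intervals $J$ of length $3g$ such that each $[y-g,y+g]$, $y\in S_{\mathbb R}$, lies in one of them. For that interval, the left side is unchanged on multiplication by $\mathbf 1_{\{Y_i\in J\}}$. Hence (6.16) bounds the deviation by $Cm\delta_n/(nhg^{j+1})=Cg^{-j}\delta_n$. In all, (6.16) has been used at most $Cn$ times. □

**Proof of Lemma 3.3.** We have $K\ge K(0)/2$ on a fixed neighbourhood of $0$, so (H1) gives $\mathbb E\widehat D\ge c$. Integration by parts gives
$$\mathbb E\Big[g^{-j-1}H^{(j+1)}\Big(\frac{y-Y}g\Big)\,\Big|\,\langle X,\theta\rangle=u'\Big]=\int H'(t)\,f^{(j)}_\theta(y-gt|u')\,dt.$$
When $|u'-u|\le h$, (H3) shows that this differs from $f^{(j)}_\theta(y|u)$ by at most $L(h^{b_1}+g^{b_2})$. Multiplying by the nonnegative kernel and taking expectations proves the bias bound.

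The bound on $|f^{(j)}|$ is immediate for $j\le0$. For $j\ge1$, the $j$-th difference of $f_\theta(\cdot|u)$ with step $1/j$ on $[y,y+1]$ is at most $2^jM$ in absolute value. It equals $j^{-j}f^{(j)}_\theta(y^*|u)$ for some $y^*\in[y,y+1]$. By (H3), $|f^{(j)}_\theta(y|u)|\le(2j)^jM+L$. □

**Proof of Lemma 3.4.** We use Dudley's chaining. Choose one point in each cell of the $k$-th partition, and let $\pi_kv$ be the point chosen in the cell of $v$. Write
$$v=\pi_0v+\sum_{k=1}^{k_0}(\pi_kv-\pi_{k-1}v)+(v-\pi_{k_0}v).$$
For a finite set $\mathcal W$ of vectors,
$$\mathbb E\max_{w\in\mathcal W}\Big|\sum_i\sigma_iw_i\Big|\le\max_{w\in\mathcal W}\|w\|_2\sqrt{2\log(2|\mathcal W|)}.$$
Since $\|v\|_2^2\le m_*$ on $\mathcal V$, the first term contributes at most $C\sqrt{m_*\ell_0}$. The $k$-th increment contributes at most $C2^{-k}\sqrt{m_*(\ell_k+\ell_{k-1})}$. By (2.2), the remainder has at most $6m_*$ nonzero coordinates, so its $\ell_1$ norm is at most $C2^{-k_0}m_*$. Add these bounds, divide by $m_*$, and use $m_*\ge m$. □

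**Proof of Lemma 3.5.** The vectors of $\mathcal V$ vanish for $|u|>2B^2+3$. Cover the remaining range by a grid of step $t$, which has at most $C/t$ points. Suppose that for two pairs in $\Theta\times\mathbb R$ all the numbers $u-\langle x_i,\theta\rangle$ differ by at most $4t$. Then (2.2) shows that the two vectors are within $C2^{-k}\sqrt{m_*}$ of each other. Since $\langle x_i,\theta-\theta'\rangle=\langle z_i,\theta-\theta'\rangle$, this proves (a). Part (b) follows from (a) and (T3).

For (c), we adapt the Gaussian shift proof of the dual Sudakov inequality [15, Section 3.3]. Fix $u$ in the grid. The vector $v(\theta)=(\psi_i(\theta,u))_i$ is defined for all $\theta\in\mathcal H$ and depends only on the projection of $\theta$ onto the span of the $x_i$. We work in that span, and let $G$ be a standard Gaussian vector in it.

For $\theta\in\Theta$, put $a_i=(u-\langle x_i,\theta\rangle)/h$ and $\xi_i=\langle x_i,G\rangle$. Then
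$$|\psi(a_i-2^{-k}\xi_i)-\psi(a_i)|\le2^{1-k}|\xi_i|\,\mathbf 1_{\{|\xi_i|\ge|a_i|-1\}}.$$
As $\|x_i\|\le C$, the square of the right side has mean at most $C4^{-k}\exp(-|a_i|)$. By (2.2), $\sum_i\exp(-|a_i|)\le Cm_*$. Therefore
$$\mathbb E\|v(\theta+tG)-v(\theta)\|_2^2\le\Delta^2/4,\qquad\text{where }\Delta=C2^{-k}\sqrt{m_*}.$$

Let $A_\theta$ be the symmetric set of those $w$ with $\|v(\theta\pm w)-v(\theta)\|_2\le\Delta$ for both signs. Markov's inequality gives $\mathbb P(tG\in A_\theta)\ge1/2$. If $\|\theta-\theta_0\|\le r$, then by symmetry
$$\mathbb P(\theta_0+tG\in\theta+A_\theta)=\exp\Big(-\frac{\|\theta-\theta_0\|^2}{2t^2}\Big)\,\mathbb E\Big[\cosh\Big(\frac{\langle G,\theta-\theta_0\rangle}t\Big)\mathbf 1_{\{tG\in A_\theta\}}\Big]\ge\frac12\exp\Big(-\frac{r^2}{2t^2}\Big).$$

If $\|v(\theta)-v(\theta')\|_2>2\Delta$, the sets $\theta+A_\theta$ and $\theta'+A_{\theta'}$ are disjoint. So the image under $v$ of the part of $\Theta$ in a ball of radius $r$ has a $2\Delta$-net with at most $2\exp(r^2/2t^2)$ points. Multiply by $\mathcal N(r)$ and by the size of the grid, and optimize over $r$. □

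**Proof of Lemma 3.6.** *Part (i).* Taking $\lfloor m\rfloor$ copies of $0$ gives $\rho\ge c/\sqrt m$, by Khintchine's inequality. This settles the values of $t$ with $\operatorname{fat}(t)=0$.

Otherwise, let $t\le h$, $k=\min(\operatorname{fat}(t),\lfloor m\rfloor)\ge1$ and $r=\lfloor m/k\rfloor$. Take $t$-shattered points $z_1,\dots,z_k$ with levels $\lambda_i$. Let $\mathbf x$ consist of $r$ copies of each point
$$z_i+(lh/4)e_0,\qquad i\le k,\quad l\in\mathbb Z,\quad|lh/4|\le B^2+1.$$
This family has at most $CN$ points, and $V_h(\mathbf x)\le4kr\le4m$. Splitting it into $C$ families of at most $N$ points gives $R_h(\mathbf x)\le Cm\rho$.

Let $\varphi_i(\theta)$ be $(\langle z_i,\theta\rangle-\lambda_i)/h$ truncated to $[-1,1]$, and put
$$\Phi_i(\theta)=\big(\psi(\langle z_i,\theta\rangle/h+l/4)\big)_{l\in\mathbb Z}.$$
The nonzero coordinates of $\Phi_i(\theta)$ all have $|lh/4|\le B^2+1$, and they are the kernel weights at $u=0$ of the corresponding points of $\mathbf x$. Every real number is within $1/8$ of a multiple of $1/4$, so (6.13) gives
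$$\|\Phi_i(\theta)-\Phi_i(\theta')\|\ge\min\big(\tfrac18,\,|\langle z_i,\theta-\theta'\rangle|/h\big)\ge\tfrac1{16}|\varphi_i(\theta)-\varphi_i(\theta')|.$$
By (T1), shattering and Khintchine's inequality,
$$16\sqrt2\,R_h(\mathbf x)\ge\mathbb E\sup_\theta\sum_{i\le k}\sum_{b\le r}\sigma_{ib}\varphi_i(\theta)\ge\frac th\,k\,\mathbb E\Big|\sum_{b\le r}\sigma_b\Big|\ge c\,\frac th\sqrt{km}.$$
Hence $\rho\ge c(t/h)\sqrt{k/m}$. Since $\min(1+\operatorname{fat}(t),m)\le2k$, we obtain $\rho\ge c\,\omega$.

*Part (iii).* Let $k=\lfloor1/(2h)\rfloor\ge2$ and $m'=\lceil m\rceil$. Place $m'$ points at each of the positions $2lhe_0$, $0\le l<k$. This family has at most $N$ points, and $V_h=m'\le2m$. Moreover, $R_h$ is the expected maximum modulus of $k$ independent sums of $m'$ signs.

Put $r=\min(m',\lfloor\log_2k\rfloor)$, and split each sum into $r$ blocks of size at least $\lfloor m'/r\rfloor$. The signs of the block sums, with ties broken at random, are independent and uniform, and they are independent of the moduli. With probability $1-(1-2^{-r})^k\ge1/2$, one of the $k$ sums has all its block signs positive. Selecting the first such sum gives $R_h\ge cr\sqrt{m'/r}$. Thus $\rho\ge c\sqrt{r/m}$, which proves (iii). □

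**Proof of Lemma 4.7.** Condition (H1) follows from (4.11) and $M\ge4$. Condition (H2) holds because the conditional densities are smooth and bounded by $2$. To check (H3), put
$$\Xi=\sup_{\theta,u}|W_\sigma|+h\sup_{\theta,u}|\partial_uW_\sigma|.$$
The function $\psi'$ is Lipschitz and vanishes outside $[-1,1]$, so Lemma 3.1 gives $\mathbb E\,\Xi\le CR$.

On $[-2,2]$ we have $p_\theta\ge1/8$ and, by (2.2), $|p_\theta'|\le C/h$. On that interval, therefore,
$$|Q_\sigma|+h|\partial_uQ_\sigma|\le C\,\Xi/m_*.$$
For $u,u'\in[-2,2]$, the increment of the last term of $f^{(j)}_{\sigma,\theta}$ in (4.12) is thus at most
$$Cag^{-j}\frac{\Xi}{m_*}\Big\{\min\Big(1,\frac{|u-u'|}h\Big)+\min\Big(1,\frac{|y-y'|}g\Big)\Big\}\le Ca_0\frac\Xi R\big(|u-u'|^{b_1}+|y-y'|^{b_2}\big).$$
Here we used $\min(1,t)\le t^b$ for $0<b\le1$, and $h^{b_1},g^{b_2}\ge\varepsilon$. The term $f_0^{(j)}$ contributes at most $(L/2)|y-y'|^{b_2}$ when $|y-y'|\le1$. So (H3) holds as soon as $Ca_0\Xi/R\le L/2$, and Markov's inequality finishes the proof. □

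**Proof of Lemma 4.8.** Add the labels $\iota_1,\dots,\iota_n$ to the data. Let $\mathcal U$ be the set of those $i\in\{1,\dots,\nu\}$ for which no observation has both $\iota_k=i$ and $|Y_k-y_0|\le g$.

Since $\int\chi=0$, the law of $(\iota,\mathbf 1_{\{|Y-y_0|\le g\}})$ does not depend on $\sigma$. Hence $\mathcal U$ is independent of $\sigma$. As $m_*\ge ngh$,
$$\mathbb P(\iota=i,\ |Y-y_0|\le g)\le\frac h{4m_*}\cdot2g\le\frac1{2n}.$$
So $\mathbb P(i\in\mathcal U)$, which is the same for all $i$, is at least $1/2$. Put
$$\Gamma=\sup_{\theta\in\Theta,\,|u|\le s}\Big|\sum_{i\in\mathcal U}\sigma_i\psi_i(\theta,u)\Big|.$$
Jensen's inequality over $\mathcal U$, together with (4.10), gives $\mathbb E\Gamma\ge cR$. Jensen's inequality over the signs outside $\mathcal U$, followed by Kahane's inequality, gives
$$\mathbb E\Gamma^2\le\mathbb E\sup_{\theta,u}|W_\sigma|^2\le CR^2.$$
By the Paley–Zygmund inequality, $\mathbb P(\Gamma\ge cR)\ge c$.

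Let $\sigma'$ be obtained from $\sigma$ by reversing the signs in $\mathcal U$. The likelihood of the data does not involve these signs, so $(\sigma',\text{data})$ has the same law as $(\sigma,\text{data})$. Evaluate (4.12) at $y=y_0$ and $x=ue_0$ with $|u|\le s$, as (H5) allows. Since $p_\theta\le1/2$,
$$\|f^{(j)}_\sigma-f^{(j)}_{\sigma'}\|_\infty\ge ag^{-j}|\chi^{(j)}(0)|\,\frac\Gamma{m_*}=a_0\,\varepsilon\,|\chi^{(j)}(0)|\,\frac\Gamma R.$$
This remains true if the norm is restricted to $y_0$ and a countable dense set of such pairs $(\theta,u)$. We make that restriction, which only lowers the loss and makes it measurable. For every $t>0$, the triangle inequality and the equality of laws give
$$2\,\mathbb P\big(\|T_n-f^{(j)}_\sigma\|_\infty\ge t\big)\ge\mathbb P\big(\|f^{(j)}_\sigma-f^{(j)}_{\sigma'}\|_\infty\ge2t\big).$$
For $t=ca_0\varepsilon$, the right side is at least $c$. None of these constants depends on $a_0$. □
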